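# OPTIMALITY OF STRATIFIED IMPORTANCE SAMPLING ON SOBOLEV CLASSES $W^{1,p}$, $1\le p<2$, OVER ARBITRARY MEASURES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the minimal error of Monte Carlo integration against an arbitrary probability measure on the class $\int|\nabla f|^p\,d\nu\le1$, for $1\le p<2$. The gradient may be that of a weighted domain in $\mathbb R^d$, of a metric measure space, or of a weighted graph. No doubling condition or Poincaré inequality is assumed. Up to a factor $C/(2-p)$ in the error and an absolute factor in the sample size, the $N$th minimal error is the largest integral that $N$ disjointly supported members of the class can have simultaneously. It is achieved by stratified sampling, if strata may overlap and importance sampling is allowed within them. Hence adaptive, nonlinear or biased methods gain at most these factors, whatever the dimension. For graphs and $p=1$ the error is governed by the multiway Cheeger constants. For $p=2$ the same statements hold up to a factor $\log N$, and a loss of $\sqrt{\log N}$ does occur. The strata are obtained by an existence proof.

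*Mathematics Subject Classification.* Primary 65C05; Secondary 65D30, 46E36.

*Key words and phrases.* Stratified sampling, minimal Monte Carlo error, Sobolev space, multiway Cheeger constant.

### 1. INTRODUCTION

Let $\mu$ be a probability measure on a space $\Omega$. A Monte Carlo method $\vartheta$ approximates $\int f\,d\mu$ from at most $N$ values of $f$. It may choose its nodes randomly and adaptively, and it may combine the values in any measurable way. We study the minimal error

$$e_N:=\inf_\vartheta\ \sup_{f\in B}\ \mathbf E\Big|\vartheta(f)-\int f\,d\mu\Big|$$

on the Sobolev ball $B$ of integrable functions with $\int|\nabla f|^p\,d\nu\le1$. Here $\nu$ is a second measure, for instance $\nu=\mu$.

For the uniform distribution on $[0,1]$ and $p=2$, Mathé [18, Prop. 2] bounded the error of stratified sampling by $1/(\pi N^{3/2})$. He pointed out that stratification thereby matches the optimal order, which is usually reached by control variates. This raises two questions. How large is $e_N$ for a general measure? And how far does the optimality of stratification extend?

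There is a natural candidate for the first answer. Put

$$\beta_n:=\sup\Big\{\min_{i\le n}\int u_i\,d\mu:\ u_1,\dots,u_n\in B,\ u_i\ge0,\ u_iu_j=0\text{ for }i\ne j\Big\}.$$

Bakhvalov's argument [2] gives $e_N\ge\beta_{2N}/2$. We prove that for $1\le p<2$ there is always a stratified rule with at most $Cn$ nodes and error at most

$$\frac{C}{2-p}\,\beta_n,$$

where $C$ is an absolute constant. (If $\beta_n=0$, the error can be made arbitrarily small.) This answers both questions for $p<2$. For $p=2$ the factor $1/(2-p)$ can be replaced by $\log 2n$, but not by a constant.

The matching bounds that we know from the literature concern specific geometries, with constants depending on them. For the cube see [2, 20], and [14, 15] for methods based on stratification. Weighted classes on regular domains are treated in [17], and the Gaussian measure on the line in [7]. In [4] stratified sampling is analyzed on metric measure spaces that admit partitions into cells of small diameter. For Lipschitz functionals and general measures, [5] gives upper and lower bounds in terms of quantization numbers, which need not match. Optimality of a nonadaptive method cannot be taken for granted: Heinrich [10] found classes on which adaption improves the order of the Monte Carlo integration error.

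The usual analysis cuts $\Omega$ into $N$ cells and applies a Poincaré inequality in each. In high dimension this loses an unbounded factor, because cutting into $N$ pieces hardly reduces the variance of most linear functions. We therefore let a cell carry any number $k$ of nodes, and ask only for an inequality that deteriorates by a small power of $k$. For $p<2$, averaging over the $k$ nodes compensates for this. The cells maximize a concave reward minus their energy. The sampling rate is raised only where the maximization exhibits enough disjoint bumps to pay for the additional nodes.

Several ideas come from elsewhere. Splitting along cheap cuts underlies expander decompositions [12], and counting the boundary of a cell as part of its mass is done in [8]. We use Maz'ya's truncation method [19] and the monotonicity argument of Topkis [21]. Obtaining a sampling density by duality follows Hinrichs [11].

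Section 2 describes the setting, and Section 3 recalls the lower bound. The main results are stated in Section 4. Section 5 studies cells at a single scale, and Section 6 proves the upper bound. Section 7 contains the counterexamples for $p=2$.

### 2. DESCRIPTION OF THE INTEGRANDS AND OF STRATIFIED SAMPLING

Fix $1\le p\le2$, a measurable space $\Omega$, a probability measure $\mu$ and a measure $\nu$. Let $\mathcal D$ be a linear space of measurable real functions on $\Omega$ which contains the constants and is closed under composition with Lipschitz maps $\mathbb R^k\to\mathbb R$. To each $f\in\mathcal D$ belongs a nonnegative function $|\nabla f|\in L_p(\nu)$. We assume that the following rules hold $\nu$-almost everywhere.

- **(G1)** $|\nabla 1|=0$ and $|\nabla(af+bg)|\le|a||\nabla f|+|b||\nabla g|$. For bounded $f,g$ also $|\nabla(fg)|\le|f||\nabla g|+|g||\nabla f|$.
- **(G2)** If $\Phi:\mathbb R^k\to\mathbb R$ is $1$-Lipschitz for the $\ell_p$-norm, then $|\nabla\Phi(f_1,\dots,f_k)|^p\le\sum_l|\nabla f_l|^p$.
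- **(G3)** $|\nabla f|=|\nabla g|$ on $\{f=g\}$.

These rules hold for the gradient on an open subset of $\mathbb R^d$, measured in any norm, whenever $\nu$ has a density. They also hold for the minimal $p$-weak upper gradient on a metric measure space $(\Omega,\nu)$; see [3, Chapt. 2]. Graphs are covered in Corollary 2. We write

$$J(f):=\int|\nabla f|^p\,d\nu,\qquad B:=\{f\in\mathcal D\cap L_1(\mu):J(f)\le1\}.$$

Functions are called *disjoint* if at each point at most one of them is nonzero. By (G3), $|\nabla f|$ vanishes on every level set of $f$. The gradient of a finite maximum or minimum is that of a function attaining it. Hence $J$ is additive on disjoint functions, and

$$J(f\wedge g)+J(f\vee g)=J(f)+J(g).\tag{1}$$

A *stratified rule* starts from a decomposition $\mu=\mu_1+\dots+\mu_m$ into nonzero positive measures, the strata. They need not be mutually singular. In stratum $i$ we choose a *rate* $\rho_i:\Omega\to(0,\infty)$ such that $N_i:=\int\rho_i\,d\mu_i$ is an integer, and a set $S_i$ with $\mu_i(S_i)>0$. For $l=1,\dots,N_i$ we draw $X_{il}$ from $\rho_i\mu_i/N_i$ and $Y_{il}$ from $\mu_i$ conditioned on $S_i$, all independently. The rule is

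$$\vartheta(f):=\sum_{i=1}^m\sum_{l=1}^{N_i}\xi_{il}(f),\qquad \xi_{il}(f):=\frac{\mu_i(\Omega)}{N_i}f(Y_{il})+\frac{f(X_{il})-f(Y_{il})}{\rho_i(X_{il})}.\tag{2}$$

It is linear and nonadaptive and has $2\sum N_i$ nodes. Since $\mathbf E[1/\rho_i(X_{il})]=\mu_i(\Omega)/N_i$, it is unbiased. The points $Y_{il}$ serve to make $\xi_{il}(1)$ nonrandom. If each rate is constant, they drop out and (2) is ordinary stratified sampling,

$$\vartheta(f)=\sum_i\frac{\mu_i(\Omega)}{N_i}\sum_lf(X_{il}).$$

We measure stratified rules by the stronger $p$th mean criterion and put

$$e_N^{\rm str}:=\inf_\vartheta\ \sup_{f\in B}\Big(\mathbf E\Big|\vartheta(f)-\int f\,d\mu\Big|^p\Big)^{1/p}.$$

The infimum is over rules (2) with at most $N$ nodes. Thus $e_N\le e_N^{\rm str}$.

### 3. DISJOINT BUMPS

The following facts are classical [2, 20].

**Proposition 1.**

1. $e_N\ge\beta_{2N}/2$.
2. *If $\mu=\nu$ is the uniform distribution on $[0,1]$, then $\frac14n^{1/p-2}\le\beta_n\le n^{1/p-2}$ for $n\ge2$.*

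*Proof.* Let $u_1,\dots,u_{2N}\in B$ be disjoint and nonnegative. Run a realization of the method on the zero function. At least $N$ of the $u_i$ vanish at all its nodes. For each of these the outputs for $u_i$ and $-u_i$ coincide, so the two errors add up to at least $2\int u_i\,d\mu$. Averaging over the functions $\pm u_i$ and over the realizations proves the first assertion.

Tent functions on $n$ equal intervals give the lower bound in the second. Among $n$ disjoint members of $B$, one is nonzero on a set of measure at most $1/n$. By Hölder's inequality it is bounded by $n^{1/p-1}$, which gives the upper bound. $\square$

For $p=2$ this is the order $N^{-3/2}$ of [18].

### 4. MAIN RESULTS

**Theorem 1.** *There is an absolute constant $C\in\mathbb N$ such that, under* (G1)–(G3), *for all $1\le p\le2$ and $n\ge2$,*

$$\tfrac12\,\beta_{2Cn}\ \le\ e_{Cn}\ \le\ e_{Cn}^{\rm str}\ \le\ C\min\Big\{\frac1{2-p},\ \log 2n\Big\}\,\beta_n .$$

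*For $p=1$ the upper bound holds for rules with constant rates.*

In particular, if $p<2$ and $\beta_n\le D\beta_{2n}<\infty$ for $n\ge2$, then $e_N\asymp\beta_N$ for $N\ge2C$, with constants depending only on $p$ and $D$. Without any such regularity, Theorem 1 and Proposition 1 yield

**Corollary 1.** *Under* (G1)–(G3), *for $1\le p\le 2$ and $N\ge1$,*

$$e^{\rm str}_{2CN}\le2C\min\Big\{\frac1{2-p},\ \log4N\Big\}\,e_N .$$

The theorem also applies to difference seminorms, which include weighted graphs and fractional Sobolev spaces.

**Corollary 2.**

1. *Theorem 1 holds for the class $B$ of integrable functions with $\iint|f(x)-f(y)|^p\,dw(x,y)\le1$, where $w$ is any $\sigma$-finite measure on $\Omega\times\Omega$.*
2. *Let $\Omega$ be a finite graph with edge weights $w$, and let $p=1$. Then*

$$e_N\ge\frac1{2h_{2N}},\qquad e_{Cn}^{\rm str}\le\frac C{h_n},\qquad\text{where}\quad h_n:=\min_{A_1,\dots,A_n}\ \max_i\frac{w(\partial A_i)}{\mu(A_i)}.$$

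*The minimum is over disjoint vertex sets of positive measure, and $\partial A$ is the edge boundary.*

The numbers $h_n$ are the multiway Cheeger constants; see [16]. We put $h_n=\infty$ if there are no such sets.

*Proof.* Attach a unit segment to each pair $(x,y)$ and give the segments the measure $\nu=w\otimes dt$. Let $\mathcal D$ consist of the measurable functions which are Lipschitz on each segment and have derivative in $L_p(\nu)$. Then (G1)–(G3) hold. By Jensen's inequality and linear interpolation, the restrictions to $\Omega$ of the members of the new ball form exactly $B$. Restriction preserves disjointness, so the new $\beta_n$ does not exceed the old one. The nodes of (2) lie in $\Omega$ almost surely. Hence the upper bound carries over, and the proof of Proposition 1 applies to $B$ directly. For graphs and $p=1$ the coarea formula gives $\beta_n=1/h_n$. $\square$

At $p=2$ neither stratification nor the bump bound is optimal up to constants independent of the dimension.

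**Theorem 2.** *Let $p=2$, and let $\mu=\nu$ be the standard Gaussian measure on $\mathbb R^d$, with the Euclidean gradient.*

1. *If $d=\lceil100\log N\rceil$ and $N$ is large, then $e_N^{\rm str}\ge1/(3\sqrt N)$, while $e_N=O(1/\sqrt{N\log N})$.*
2. *If $d=2N$, then $e_N\ge1/(64\sqrt N)$, while $\beta_n\le\sqrt{2/(n\log n)}$ for all $n\ge2$.*

*Remark 1.* The worst loss at $p=2$ thus lies between $\sqrt{\log N}$ and $\log N$. We do not determine it. The constant in Theorem 1 is large, and we make no claim about the cost of finding the strata.

### 5. EXTREMAL FAMILIES OF CELLS

In this section and the next, $n\ge2$ is fixed and $C$ denotes absolute constants, which may change from line to line. Put

$$\alpha:=\max\Big\{\frac{2-p}4,\ \frac1{4\log2n}\Big\}\le\frac14,$$

$$K(x):=\min\{x,x^{1-\alpha}\},\qquad\omega(z):=\min\{z^2,|z|^p\},\qquad\chi(t):=\min\{1,t_+\}.$$

If $\beta_n<b<\infty$, then replacing $\nu$ by $b^p\nu$ replaces $B$ by $B/b$. We may therefore assume

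$$\beta_n<1,$$

and have to find a stratified rule with at most $Cn$ nodes and error at most $C/\alpha$. This assumption enters only through

**Lemma 1.** *Let $u_i\in\mathcal D$ be finitely many disjoint, bounded, nonnegative functions, and let $t_i\le\min\{2,\int u_i\,d\mu\}$. Then $\sum_i(t_i-J(u_i))\le3n$.*

*Proof.* Discard the negative terms. Collect the others into groups with sums in $[1,3)$, leaving a remainder with sum below $1$. The functions of a group add up to some $u$ with $\int u\,d\mu\ge1+J(u)$. Then $u/\max\{1,J(u)^{1/p}\}$ lies in $B$ and has integral at least $1$. Since $\beta_n<1$, there are fewer than $n$ groups. $\square$

Fix a *scale* $s\ge1$ and measurable sets $A,Z\subset\Omega$. A *cell* is a function $F\in\mathcal D$ with $0\le F\le1$ which vanishes on $Z$. It carries the finite measure

$$\sigma_F:=sF^p\,\mathbb I_A\,\mu+s^p|\nabla F|^p\,\nu .$$

Let $m(F)$ and $\varepsilon(F)$ be the total masses of the two summands, and let $k(F):=m(F)+\varepsilon(F)$. The cell is *large* if $k(F)\ge2$, and *small* otherwise. Its *value* is

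$$\Psi(F):=m(F)+K(k(F))-5\varepsilon(F)=k(F)+K(k(F))-6\varepsilon(F).$$

Since $\Psi\le2m-4\varepsilon$, the total value of a finite disjoint family of cells is at most $2s$. Such a family $\mathcal F$ is called *$\delta$-extremal* if its total value is within $\delta$ of the supremum. Comparison with the empty family gives $4\sum\varepsilon(F)\le2\sum m(F)+\delta$, and hence

$$\sum_{F\in\mathcal F}k(F)\le\tfrac32\,s\mu(A)+\delta.\tag{3}$$

We test extremality in two ways. Splitting a cell gives a weak Poincaré inequality.

**Lemma 2.** *Let $\mathcal F$ be $\delta$-extremal with $\delta\le\alpha/4$, and let $F\in\mathcal F$ satisfy $2\le k(F)\le2^{12}n$. Let $f\in B$ with $|f|\le U$, where $U\ge1$, and let $a$ be a median of $f$ with respect to $\sigma_F$. Then*

$$\int\omega\Big(\frac{\alpha(f-a)}s\Big)d\sigma_F\le C\int F^p|\nabla f|^p\,d\nu+\frac{C\delta U^2}\alpha .$$

*Proof.* By symmetry it suffices to treat $(f-a)_+$. For $t>0$ put

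$$x(t):=\sigma_F\{f\ge a+t\},\qquad J_t:=\int_{\{t<f-a<2t\}}F^p|\nabla f|^p\,d\nu\le1 .$$

Divide $(a+t,a+2t)$ into $q$ open intervals of length $2\tau=t/q$. By Markov's inequality one of them, with center $c$, defines a band $I=\{|f-c|<\tau\}$ with

$$b:=\sigma_F(I)\le\frac{2x(t)}q,\qquad J_I:=\int_IF^p|\nabla f|^p\,d\nu\le\frac{2J_t}q .$$

Replace $F$ by the disjoint cells $F_\pm:=F\chi(\pm(f-c)/\tau)$. Outside $I$ one of them equals $F$ and the other vanishes. Inside $I$ we have $|\nabla F_\pm|\le|\nabla F|+F|\nabla f|/\tau$. Hence

$$\varepsilon(F_+)+\varepsilon(F_-)\le\varepsilon(F)+b+2(s/\tau)^pJ_I .$$

Let $y_+$ and $y_-$ be the $\sigma_F$-masses above and below the band. Then $k(F_\pm)\ge y_\pm$ and $k(F)=y_++y_-+b$. Also $y_+\ge x(2t)$ and $y_-\ge k(F)/2\ge\max\{1,y_+\}$. By concavity,

$$K(y_++y_-)-K(y_-)\le(1-\alpha)\,y_-^{-\alpha}y_+\le(1-\alpha)K(y_+).$$

The function $K$ is increasing and $1$-Lipschitz. So the replacement raises the total value by at least $\alpha K(y_+)-8b-12(s/\tau)^pJ_I$. Extremality gives

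$$\alpha K(x(2t))\le\frac{16x(t)}q+96\,q^{p-1}(s/t)^pJ_t+\delta.\tag{4}$$

Suppose that $x:=x(2t)>x(t)/8$. Put $\bar x:=\max\{1,x\}$ and $z:=\alpha t/s$, and choose $q:=\lceil256\bar x^\alpha/\alpha\rceil$. Since $K(x)=x\bar x^{-\alpha}$, the first term on the right of (4) is at most half the left side. With $C_0=2^{16}$ we obtain

$$x\le C_0\,\bar x^{\alpha p}z^{-p}J_t+2\delta\bar x^\alpha/\alpha .$$

If $x\le1$, this gives $\omega(z)x\le C_0J_t+2\delta\omega(z)/\alpha$. If $x>1$, the last term is at most $x/2$, so $x^{1-\alpha p}z^p\le2C_0J_t$. There are now two cases.

- If $\alpha=(2-p)/4$, then $1-\alpha p\ge p/2$. Hence $xz^2\le(2C_0J_t)^{2/p}\le4C_0^2J_t$.
- If $\alpha=1/(4\log2n)$, then $x^{\alpha p}\le(2^{12}n)^{2\alpha}\le e^6$. Hence $xz^p\le2e^6C_0J_t$.

Moreover, $x>0$ forces $t\le U$, and so $z\le U$. For every $t>0$ we have thus shown

$$\omega(z)\,x(2t)\le\tfrac18\,\omega(z)\,x(t)+CJ_t+\frac{2\delta}\alpha\,\omega(z)\,\mathbb I_{\{z\le U\}} .$$

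Apply this with $t_l=2^ls/\alpha$, $l\in\mathbb Z$. The sum $R:=\sum_l\omega(2^l)x(t_l)$ is finite, and $\omega(2z)\le4\omega(z)$. Therefore

$$R\le\tfrac12R+C\int F^p|\nabla f|^p\,d\nu+C\delta U^2/\alpha .$$

The integral of $\omega(\alpha(f-a)_+/s)$ against $\sigma_F$ is at most $4R$, which completes the proof. $\square$

Inserting a new cell shows that an extremal family already covers a good part of every region with a cheap boundary.

**Lemma 3.** *Let $\mathcal F$ be $\delta$-extremal and let $\zeta$ be any cell. For $F\in\mathcal F$ put*

$$v_F:=s\min\{F,(2\zeta-1)_+\},\qquad t_F:=s\int_{A\cap\{\zeta=1\}}F^p\,d\mu .$$

*Then*

$$\sum_{F\in\mathcal F}\big(t_F-2J(v_F)\big)\ge\frac s2\,\mu(A\cap\{\zeta=1\})-s\mu\{0<\zeta<1\}-18J(s\zeta)-\frac\delta2 .$$

*Proof.* Replace each $F$ by $\min\{F,(1-2\zeta)_+\}$ and add the cell $(2\zeta-1)_+$. The new family is disjoint. Write

$$P:=s\mu(A\cap\{\zeta=1\}),\qquad b:=s\mu\{0<\zeta<1\},\qquad Y:=s^p\sum_F\int_{\{\zeta\ge1/2\}}|\nabla F|^p\,d\nu .$$

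The added cell has $m\ge P$. The old cells together lose at most $\sum t_F+b$ in $m$. By (G3) they shed the energy $Y$, and the energy newly created in all cells is at most $2^pJ(s\zeta)$. As a function of $(m,\varepsilon)$, the value has slope in $[1,2]$ with respect to $m$ and in $[-5,-4]$ with respect to $\varepsilon$. Hence

$$\delta\ge P-2\Big(\sum t_F+b\Big)+4Y-20J(s\zeta).$$

Again by (G3), $\sum J(v_F)\le Y+4J(s\zeta)$. The two estimates give the assertion. $\square$

### 6. ERROR ANALYSIS OF STRATIFIED SAMPLING

We need a convex version of $\omega$. Let $H(z):=z^2$ for $|z|\le1$ and $H(z):=1+\frac2p(|z|^p-1)$ otherwise. Then $H$ is convex, $\omega\le H\le2\omega$, and $H(2z)\le4H(z)$.

The upper bound in Theorem 1 follows from three propositions. The first, which is the main step, combines cells from all scales.

**Proposition 2.** *For every $U\ge1$ there are a number $S\ge nU$, finite measures $\sigma_1,\dots,\sigma_m$ with $1\le m\le2^{11}n$, and numbers $\lambda_i\in[1,S]$ with the following properties.*

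1. $\sum_i\sigma_i(\Omega)\le2^{12}n$.
2. *For $u\in\mathcal D$ with $0\le u\le2S$,*
$$\int u\,d\mu\le C\Big(n+J(u)+\sum_i\int(u/\lambda_i)^p\,d\sigma_i\Big).$$
3. *For $f\in B$ with $|f|\le U$ there are $a_i\in[-U,U]$ with*
$$\sum_i\int\omega\big(\alpha(f-a_i)/\lambda_i\big)\,d\sigma_i\le C .$$

The cells need not cover $\Omega$. The next step distributes all of $\mu$ among them.

**Proposition 3.** *There are a decomposition $\mu=\mu_1+\dots+\mu_m$ with $m\le Cn$, and functions $\rho_i\ge1$ with $\sum_i\int\rho_i\,d\mu_i\le Cn$, such that every $f\in B$ admits numbers $a_i$ with*

$$\sum_i\int\rho_i\,H\Big(\frac{\alpha(f-a_i)}{\rho_i}\Big)d\mu_i\le C.\tag{5}$$

*For $p=1$ the $\rho_i$ can be chosen constant.*

**Proposition 4.** *The strata of Proposition 3 carry a rule* (2) *with at most $Cn$ nodes and $p$th mean error at most $C/\alpha$ on $B$. Its rates are constant if the $\rho_i$ are.*

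*Proof of Proposition 2.* Put $s_j:=64^j$ and $\Lambda:=2^{25}$. Choose $T$ with $S:=s_T\ge2^{12}nU$, and let

$$0<\delta\le\min\{\alpha/4,\ 1/(T+1),\ \alpha/(nU^2)\}.$$

*Step 1. The construction.* Start with $A_0:=\Omega$ and $\ell_{-1}:=0$. At stage $j=0,\dots,T$ choose a $\delta$-extremal family $\mathcal F_j$ for

$$s=s_j,\qquad A=A_j,\qquad Z=\{\ell_{j-1}\ge1\}.$$

Let $\mathcal L_j$ list the large cells of stages $0,\dots,j$. Each cell $F$ keeps the scale $s_F$ and the measure $\sigma_F$ of its own stage. For $g\ge0$ put

$$\ell_j:=\Big(\sum_{F\in\mathcal L_j}F^p\Big)^{1/p},\qquad E_j(g):=J(g)+\sum_{F\in\mathcal L_j}\int(g/s_F)^p\,d\sigma_F .$$

The choice of $Z$ ensures that

$$\ell_j^p\le2.\tag{6}$$

On the functions $g\in\mathcal D$ with $0\le g\le1$ consider

$$\Phi_j(g):=s_j^{1-p}\mu\{g=1\}-\Lambda E_j(g).$$

Let $\eta:=\delta S^{-p}/(T+1)$. We choose $g_j$ with $\Phi_j(g_j)\ge\sup\Phi_j-(j+1)\eta$, and with $g_j\le g_{j-1}$ if $j\ge1$.

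To see that this is possible, note that $\Phi_j$ satisfies the identity (1) and that $\Phi_{j-1}-\Phi_j$ is nondecreasing in $g$. So for every $g$,

$$\Phi_j(g\wedge g_{j-1})-\Phi_j(g)=\Phi_j(g_{j-1})-\Phi_j(g\vee g_{j-1})\ge\Phi_{j-1}(g_{j-1})-\Phi_{j-1}(g\vee g_{j-1})\ge-j\eta .$$

We finish the stage by putting

$$A_{j+1}:=\{g_j=1\},\qquad\Omega_j:=\{g_j>1/2\},\qquad M_j:=s_j\mu(A_{j+1})+\delta .$$

Both sequences of sets decrease. For $0\le g\le1$ the choice of $g_j$ gives

$$s_j\mu\{g=1\}-\Lambda E_j(s_jg)\le M_j-\Lambda E_j(s_jg_j).\tag{7}$$

Taking $g=0$, and then $g=\min\{2g_j,1\}$, we find

$$\Lambda E_j(s_jg_j)\le M_j,\qquad s_j\mu(\Omega_j)\le4M_j.\tag{8}$$

*Step 2. Small cells account for a fixed fraction of $M_j$.* By (G2), and since the sets $A_j$ decrease while the scales increase,

$$s_j\ell_j^p\,\mathbb I_{A_j}\mu+s_j^p|\nabla\ell_j|^p\nu\le\sum_{F\in\mathcal L_j}(s_j/s_F)^p\sigma_F .$$

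On $\Omega_j$ we have $4g_j^p\ge1$. So (8) implies

$$J(s_jg_j)+s_j\int_{A_j\cap\Omega_j}\ell_j^p\,d\mu+s_j^p\int_{\Omega_j}|\nabla\ell_j|^p\,d\nu\le\frac{4M_j}\Lambda.\tag{9}$$

Divide $(1/2,3/4)$ into $32$ equal open intervals. Their preimages under $g_j-\ell_j$ lie in $\Omega_j$. By (8), one interval $(c,c+1/128)$ has a preimage of $\mu$-measure at most $M_j/(8s_j)$. Put

$$\zeta_j:=\chi\big(128(g_j-\ell_j-c)\big).$$

This is a cell for stage $j$. It vanishes outside $\Omega_j$ and equals $1$ on $A_{j+1}\cap\{\ell_j\le1/4\}$. From (9) and Markov's inequality we get

$$s_j\mu(A_j\cap\{\zeta_j=1\})\ge M_j-\delta-\frac{64M_j}\Lambda,\qquad J(s_j\zeta_j)\le2\cdot128^2\cdot\frac{4M_j}\Lambda=\frac{M_j}{256}.$$

Apply Lemma 3 to $\mathcal F_j$ and $\zeta_j$. By (9), the numbers $t_F$ of the large cells add up to at most $4M_j/\Lambda$. Hence

$$\sum_{F\in\mathcal F_j\text{ small}}\big(t_F-2J(v_F)\big)\ge\Big(\frac12-\frac18-\frac{18}{256}-\frac{36}\Lambda\Big)M_j-\delta\ge\frac{M_j}4-\delta.\tag{10}$$

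*Step 3. Counting over all scales.* Let $F,F'$ run through the small cells of all stages, and put

$$u_F:=\Big(v_F-\max_{F'\ne F}v_{F'}\Big)_+,$$

an empty maximum being $0$. These functions are disjoint. Where $u_F>0$, it equals $v_F$ or a difference $v_F-v_{F'}$. So (G1) and (G3) give $\sum J(u_F)\le2\sum J(v_F)$.

Put $\Omega_{T+1}:=\emptyset$ and $M_{T+1}:=0$. Let $F$ belong to stage $j$, and consider a point of $\{\zeta_j=1,\ F>0\}\setminus\Omega_{j+1}$. There $v_F=s_jF$. The other functions $v_{F'}$ of stages $\ge j$ vanish, and those of earlier stages are at most $s_j/64$. Consequently

$$\int u_F\,d\mu\ge t_F':=t_F-\frac{s_j}{64}\,\mu(\Omega_j\cap\{F>0\})-s_j\,\mu(\Omega_{j+1}\cap\{F>0\}).$$

Also $t_F'\le k(F)<2$. By (8), the subtracted terms of stage $j$ add up to at most $(M_j+M_{j+1})/16$. Lemma 1 and (10) now give

$$3n\ge\sum_F\big(t_F'-J(u_F)\big)\ge\frac18\sum_jM_j-(T+1)\delta .$$

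Therefore

$$\sum_{j=0}^TM_j\le32n.\tag{11}$$

*Step 4. The three assertions.* Let $(\sigma_i,\lambda_i)$ run through the pairs $(\sigma_F,s_F)$ with $F\in\mathcal L_T$. We have $s_0\mu(A_0)=1$, and $s_j\mu(A_j)\le64M_{j-1}$ for $j\ge1$. So (3) and (11) give assertion 1. As these cells are large, $m\le2^{11}n$.

Assertion 3 follows by summing Lemma 2 over $\mathcal L_T$, using (6) and the choice of $\delta$.

Finally let $0\le u\le2S$ and put $u_j:=s_j\chi(u/s_j-1)$. The intervals $(s_j,2s_j)$ are disjoint, so $\sum_jJ(u_j)\le J(u)$ and $\sum_ju_j^p\le u^p$. Applying (7) to $u_j/s_j$ and using (11), we obtain

$$\int u\,d\mu\le2+128\sum_{j=0}^Ts_j\mu\{u\ge2s_j\}\le2+128\big(32n+\Lambda E_T(u)\big).$$

This is assertion 2. If there were no large cell, the constant $u=2S$ would violate this bound. Hence $m\ge1$. $\square$

*Proof of Proposition 3.* Let $H^*\ge0$ be the convex conjugate of $H$. For $r\ge0$ put

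$$\widetilde H(x,r):=\sup\{xy-rH^*(y):H^*(y)<\infty\}.$$

This function is nonnegative and jointly convex. It equals $rH(x/r)$ for $r>0$, and $\widetilde H(x,r)\ge|x|-r$.

*Step 1. Finitely many bounded integrands.* Let $f_1,\dots,f_k\in B$ be bounded by $U\ge1$. Apply Proposition 2, and let $a_{il}$ be the numbers belonging to $f_l$.

Let $\mathcal P$ be the convex set of tuples $(\varphi_i,r_i)_{i\le m}$ of bounded measurable functions with $0\le\varphi_i\le r_i$ and $\sum\varphi_i=1$. If $p=1$, we also require $r_i=\lambda_i\varphi_i$. On $\mathcal P$ consider the convex functionals

$$T_l:=\sum_i\int\Big[\widetilde H\big(\alpha\varphi_i(f_l-a_{il}),r_i\big)+\frac{r_i}n\Big]d\mu,\qquad l=1,\dots,k.$$

We claim that some tuple has $\max_lT_l\le C$. By the separation theorem in $\mathbb R^k$, it suffices to find, for each probability vector $\theta$, a tuple with $\sum_l\theta_lT_l\le C$.

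Given $\theta$, put

$$G_i:=\lambda_i\Big(1+n\sum_l\theta_l\,\omega\big(\alpha(f_l-a_{il})/\lambda_i\big)\Big)^{1/p},\qquad\rho:=\min_iG_i .$$

Then $\rho\le S+nU\le2S$. The function $\omega^{1/p}$ is $2$-Lipschitz, so (G2) and (G3) give $J(\rho)\le n$. By assertions 1 and 3 of Proposition 2,

$$\sum_i\int(\rho/\lambda_i)^p\,d\sigma_i\le\sum_i\int(G_i/\lambda_i)^p\,d\sigma_i\le Cn .$$

Assertion 2 therefore yields $\int\rho\,d\mu\le Cn$.

Let $\varphi_i$ be the indicator of the set where $i$ is the first index with $\rho=G_i$. On this set $\rho\ge\lambda_i$. Since $s\mapsto s^p\omega(z/s)$ is nonincreasing, we have there

$$\rho^p\sum_l\theta_l\,\omega\Big(\frac{\alpha(f_l-a_{il})}\rho\Big)\le\lambda_i^p\sum_l\theta_l\,\omega\Big(\frac{\alpha(f_l-a_{il})}{\lambda_i}\Big)\le\frac{\rho^p}n .$$

Take $r_i:=\rho\varphi_i$ if $p>1$, and $r_i:=\lambda_i\varphi_i$ if $p=1$. In both cases $\sum_l\theta_lT_l\le\frac3n\int\rho\,d\mu\le C$. The claim follows.

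*Step 2. Passage to all of $B$.* For a finite nonempty set $\Gamma\subset B$ let $f^\Gamma$ denote $f$ truncated at $\pm\#\Gamma$. Apply Step 1 to the functions $f^\Gamma$, $f\in\Gamma$. This gives $\varphi_i^\Gamma$, $r_i^\Gamma$ and $a_i^\Gamma(f)$. Adding zero pairs, we may assume that $m=2^{11}n$ for every $\Gamma$.

Take limits along an ultrafilter containing all the sets $\{\Gamma:f\in\Gamma\}$. With weak$^*$ limits in $L_\infty(\mu)$, put

$$\varphi_i:=\lim_\Gamma\varphi_i^\Gamma,\qquad r_i:=\sup_{M\in\mathbb N}\ \lim_\Gamma\min\{r_i^\Gamma,M\}.$$

Then $\sum\varphi_i=1$, $r_i\ge\varphi_i$ and $\sum\int r_i\,d\mu\le Cn$. Discard the indices with $\int\varphi_i\,d\mu=0$.

Fix $f\in B$. For $\Gamma\ni f$ the bound $\widetilde H(x,r)\ge|x|-r$ gives

$$|a_i^\Gamma(f)|\int\varphi_i^\Gamma\,d\mu\le\int|f|\,d\mu+Cn/\alpha .$$

Hence $a_i:=\lim_\Gamma a_i^\Gamma(f)$ is finite. Let $y_i$ be simple functions with $H^*(y_i)<\infty$. Since $\widetilde H$ and $H^*$ are nonnegative,

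$$\sum_i\Big[\int_{\{r_i^\Gamma\le M\}}\alpha\varphi_i^\Gamma\big(f^\Gamma-a_i^\Gamma(f)\big)y_i\,d\mu-\int\min\{r_i^\Gamma,M\}H^*(y_i)\,d\mu\Big]\le C .$$

We have $\mu\{r_i^\Gamma>M\}\le Cn/M$, $|f^\Gamma|\le|f|$, and $f^\Gamma\to f$ in $L_1(\mu)$. Passing to the limit in $\Gamma$ and then in $M$ gives

$$\sum_i\int\big[\alpha\varphi_i(f-a_i)y_i-r_iH^*(y_i)\big]d\mu\le C .$$

The supremum over the $y_i$ is (5), with $\mu_i:=\varphi_i\mu$ and $\rho_i:=r_i/\varphi_i$ on $\{\varphi_i>0\}$.

If $p=1$, then $\lambda_i^\Gamma\int\varphi_i^\Gamma\,d\mu\le Cn$. So $\lambda_i^\Gamma$ has a finite limit, and $\rho_i$ equals this constant. $\square$

*Proof of Proposition 4.* Increasing the rates does not increase the left side of (5). Write $m_i:=\mu_i(\Omega)$. Replace $\rho_i$ by the maximum of $\rho_i$, its $\mu_i$-median, and $1/m_i$. Then multiply by a factor in $[1,2]$ so that $N_i=\int\rho_i\,d\mu_i$ is an integer. The median is at most twice the mean, so still $\sum N_i\le Cn$.

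The new rate takes its minimal value $\rho_i^*$ on a set $S_i$ with $\mu_i(S_i)\ge m_i/2$. We use these data in (2).

Fix $f\in B$. Put $z_i:=\alpha(f-a_i)$, and let $c_i$ be the $i$th summand of (5). Since $\xi_{il}(1)$ is nonrandom,

$$\alpha\Big(\vartheta(f)-\int f\,d\mu\Big)=\sum_{i,l}(W_{il}-\mathbf EW_{il}),\qquad W_{il}:=\xi_{il}(z_i).$$

The $W_{il}$ are independent. Omitting the indices of $X_{il}$ and $Y_{il}$,

$$W_{il}=\frac{z_i(X)}{\rho_i(X)}+w\,\frac{z_i(Y)}{\rho_i^*},\qquad w:=\rho_i^*\Big(\frac{m_i}{N_i}-\frac1{\rho_i(X)}\Big).$$

The first term satisfies $N_i\,\mathbf EH(z_i(X)/\rho_i(X))=c_i$. The factor $w$ is independent of $Y$, with $|w|\le1$ and $\mathbf E|w|\le2\rho_i^*m_i/N_i$. By convexity,

$$N_i\,\mathbf EH\Big(w\frac{z_i(Y)}{\rho_i^*}\Big)\le2\rho_i^*m_i\cdot\frac2{m_i}\int_{S_i}H\Big(\frac{z_i}{\rho_i^*}\Big)d\mu_i\le4c_i .$$

Since $H(x+y)\le2H(x)+2H(y)$, it follows that $\sum_{i,l}\mathbf EH(W_{il})\le10\sum c_i\le C$.

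Split each $W_{il}$ according to whether $|W_{il}|\le1$ or not. The centered sum of the first parts has variance at most $C$. The $p$th absolute moments of the second parts add up to at most $C$. For independent centered variables, $\mathbf E|\sum Z_l|^p\le2\sum\mathbf E|Z_l|^p$ by [1]. So both centered sums have $L_p$-norm at most $C$. This proves the proposition, and with it Theorem 1. $\square$

### 7. THE HILBERT SPACE CASE

The space considered in [18] has $p=2$. There the averaging within a cell no longer absorbs the loss in Lemma 2, and Theorem 2 shows that some loss is real.

*Proof of Theorem 2.* We begin with assertion 1. Apply a rule (2) with at most $N$ nodes to the coordinate functions $x_1,\dots,x_d\in B$, and let $V$ be the sum of their variances. Put

$$y_i:=\mathbf EY_{i1},\qquad v_i:=\mathbf E\big[(X_{i1}-y_i)/\rho_i(X_{i1})\big].$$

Taking the conditional expectation given the $X_{il}$ can only reduce the variances. Hence

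$$V\ge\sum_i\int\frac{|x-y_i-\rho_i(x)v_i|^2}{\rho_i(x)}\,d\mu_i(x).$$

Let $P_i$ be the orthogonal projection onto the span of $y_i$ and $v_i$, and put $\Delta(x):=\min_i|x-P_ix|$. By the Cauchy–Schwarz inequality, $V\ge(\int\Delta\,d\mu)^2/N$. There are at most $N$ strata, so Gaussian concentration gives

$$\int\Delta\,d\mu\ge\int|x|\,d\mu-\int\max_i|P_ix|\,d\mu\ge\sqrt{2d/\pi}-\sqrt2-\sqrt{2\log N}\ge\sqrt d/3 .$$

Thus some coordinate has variance at least $1/(9N)$.

Control variates do better. For a sufficiently small absolute $c>0$, the space $\Pi$ of polynomials of degree less than $k=\lfloor c\log N\rfloor$ has dimension at most $\binom{d+k}k\le\sqrt N$. The Hermite expansion shows that $\operatorname{dist}_{L_2(\mu)}(f,\Pi)^2\le1/k$ for $f\in B$. By [6], $O(\dim\Pi)$ random function values yield $\tilde f\in\Pi$ with

$$\mathbf E\|f-\tilde f\|_{L_2(\mu)}^2\le C\operatorname{dist}_{L_2(\mu)}(f,\Pi)^2,$$

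where the constants are absolute. Integrate $\tilde f$ exactly, and apply independent sampling with $\lfloor N/2\rfloor$ nodes to $f-\tilde f$. The error is $O(1/\sqrt{N\log N})$.

We turn to assertion 2. Among $n$ disjoint members of $B$ there is a function $u$ with $\mu\{u\ne0\}\le1/n$. By Jensen's inequality and the logarithmic Sobolev inequality [9],

$$\log n\int u^2\,d\mu\le\operatorname{Ent}_\mu(u^2)\le2J(u)\le2 .$$

The Cauchy–Schwarz inequality now gives the bound for $\beta_n$.

The lower bound for $e_N$ uses a rank argument related to the Schur technique surveyed in [13]. Let $G$ be a $d\times d$ matrix of independent standard Gaussian variables, and put $f(x):=\langle Gx,x\rangle/(8d)$. Then $\mathbf EJ(f)\le1/16$, so $f\in B$ with probability at least $15/16$. Its integral is $\operatorname{tr}G/(8d)$.

Fix a realization of a method, and condition on the values observed at its adaptively chosen nodes $x^1,\dots,x^N$. Then $\operatorname{tr}G$ is Gaussian. Its variance is the squared Frobenius distance from the identity to the span of the matrices $x^j(x^j)^{\mathsf T}$. Every matrix in this span has rank at most $N$, so the variance is at least $d-N=N$.

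With probability at least $3/5$ the error is therefore at least $\sqrt N/(16d)=1/(32\sqrt N)$. With probability at least $1/2$ this happens while $f\in B$. Averaging over the realizations gives $e_N\ge1/(64\sqrt N)$. $\square$
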